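\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\def\eps{\varepsilon}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cR{\mathcal R}
\def\oD{\overline D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Defending a currency peg under transient price impact:\\ inaccessible, reflecting, and sticky barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central bank trades in order to keep one or several exchange rates, driven by Brownian noise, in a bounded convex target zone. It minimizes a discounted linear-quadratic cost of its trading rate. In the permanent-impact model of Neuman, Schied, Weng, and Xue, the optimally controlled rate never reaches the boundary. We classify the boundary behavior when price impact decays according to a convex nonincreasing kernel that is comparable to $t^{-\alpha}$ near zero, where $0\le\alpha<1$. The optimal rate reaches the boundary with positive probability if and only if $\alpha>1/4$, although the value function is bounded for every $\alpha>0$. For $\alpha>1/4$, the state constraint has a continuous adapted Lagrange multiplier, which acts as a local time and yields a representation of the optimal strategy. For $1/4<\alpha<3/4$, the set of contact times has Hausdorff dimension at most $2\alpha-1/2$, and equality holds with positive probability. For $\alpha>3/4$, the rate spends a positive amount of time on the boundary with positive probability.
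\end{abstract}

\noindent\textbf{Key words.} Currency target zone, transient price impact, stochastic Volterra control, state constraint, boundary classification, local time

\noindent\textbf{MSC subject classifications.} 93E20, 49J40, 60G17, 91G80

\section{Introduction}

In a currency target zone, a central bank promises that an exchange rate will stay in a given band. Pegged rates use their bands in very different ways. As documented by Neuman, Schied, Weng, and Xue \cite{NSWX}, the Danish krone keeps away from its barriers, whereas the Hong Kong dollar remains next to them for long periods. Much of the theory following Krugman \cite{Krugman} postulates that the rate reaches the barriers and is reflected there. It is natural to ask when such behavior results from optimal trading with price impact.

In \cite{NSWX}, the central bank has permanent price impact and pays quadratic slippage. Some of the simulated paths resemble a reflecting diffusion, and this is offered as support for models with reflection. The optimal rate in that model, however, never touches a barrier. The reason is the mechanism of Lasry and Lions \cite{LL}: the value function is infinite at the boundary.

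Empirically, a large part of price impact is transient, and its decay is often described by a power law $t^{-\alpha}$ \cite{BGPW,Gatheral}; see \cite{Barzykin} for transient impact in currency markets. The goal of this paper is to determine how an optimally defended peg behaves in such a market. For every $\alpha>0$ the value function turns out to be bounded, so one might expect contact with the boundary for all such $\alpha$. This is false. For convex nonincreasing kernels of order $t^{-\alpha}$ at zero, we find three regimes.
\begin{enumerate}
\item For $0\le\alpha\le1/4$, the boundary is \emph{inaccessible}: almost surely it is never reached.
\item For $1/4<\alpha<3/4$, it is \emph{reflecting}: the contact times form a Lebesgue null set, which with positive probability has Hausdorff dimension $2\alpha-1/2$.
\item For $3/4<\alpha<1$, it is \emph{sticky}: with positive probability the rate spends a positive amount of time on it.
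\end{enumerate}
For every $\alpha>1/4$, including $\alpha=3/4$, we construct a nontrivial process carried by the contact times and represent the optimal trading rate through forecasts of its future increments. The results allow a nonlinear macroeconomic trend and any bounded convex zone for any number of currencies. This includes polytopes, such as a grid of bilateral bands for logarithmic rates.

There are two obstacles. First, the controlled rate is in general neither Markovian nor a semimartingale, so the differential equation used in \cite{NSWX} is unavailable. Second, the multiplier of an almost sure constraint is a priori only a finitely additive measure, and it can be nonzero even if the constraint is never active. Our main tool is an estimate showing that every optimal trading rate has $s$ time derivatives in $L^2$ whenever $s<1/4$ and $s\le1-\alpha$. For $\alpha>1/4$, this forces the multiplier to be countably additive and gives both bounds on the dimension. Inaccessibility, including the critical case $\alpha=1/4$, follows from a separate weak-type estimate.

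Earlier work on state-constrained diffusions with unbounded controls lets the control act through the drift; see \cite{LL,NSWX,DE}. Lise and Touzi \cite{LT} recently extended this theory to path-dependent constraints by means of backward equations that explode at the boundary. Their optimal process again avoids the boundary. Reflection is known to be optimal in singular control models without slippage \cite{FV}. Lifshits and Setterqvist \cite{LS} compare the adapted pursuit of a Brownian path with the taut string, which knows the future and does touch the barriers. With power-law impact, that anticipative problem becomes a pathwise obstacle problem of fractional order, a subject for which we refer to \cite{Silvestre}. Our problem cannot be solved path by path, since strategies must be adapted. Trading with general kernels is studied in \cite{GSS,AN}, and with constraints on the trading rate and the inventory in \cite{ADP}. Deterministic Volterra problems with state constraints are treated in \cite{Moon}, and singular multipliers for almost sure constraints in \cite{GH}. To our knowledge, no boundary classification was known for stochastic control with a singular kernel. Our regularity estimate is a nonanticipating version of the translation method for variational problems; see, e.g., \cite{Savare}.

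\section{Model setup and main result}

Let the target zone $D\subset\R^d$ be open, bounded, and convex. Let $\sigma$ be an invertible $d\times d$ matrix. The trend $b\in C^1(\R^d;\R^d)$ and its Jacobian $b'$ are assumed to be bounded. The decay of price impact is described by a convex nonincreasing function $G:(0,\infty)\to[0,\infty)$ such that, for some $\alpha\in[0,1)$,
\begin{equation}\label{kernel}
0<\liminf_{t\downarrow0}t^\alpha G(t)\le\limsup_{t\downarrow0}t^\alpha G(t)<\infty .
\end{equation}
Convexity and monotonicity are standard conditions that exclude price manipulation \cite{GSS}. We also fix a discount rate $\lambda>0$, a vector $c\in\R^d$, and a symmetric positive definite matrix $\eta$. These assumptions are in force throughout.

A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional $(\cF_t)$-Brownian motion $B$, and a progressively measurable $\R^d$-valued process $u$ with $\E\int_0^\infty e^{-\lambda t}|u(t)|^2dt<\infty$. For $x\in D$, the exchange rate is the unique solution of
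\begin{equation}\label{state}
X(t)=x+\sigma B(t)+\int_0^tb(X(r))\,dr+\int_0^tG(t-r)u(r)\,dr .
\end{equation}
It is continuous if $\alpha<1/2$. Otherwise it is a priori defined only for almost every $t$. The strategy is \emph{admissible} if almost surely $X(t)\in\oD$ for almost every $t$. The central bank minimizes
\begin{equation}\label{cost}
J(u)=\E\bigg[\int_0^\infty e^{-\lambda t}\big(c\cdot u(t)+u(t)\cdot\eta u(t)\big)\,dt\bigg]
\end{equation}
over all admissible strategies, and $V(x)$ denotes the infimum. The two terms account for inventory and slippage. The model of \cite{NSWX} corresponds to $d=1$, $c=1$, and constant $G$.

\begin{proposition}\label{existence}
For every $x\in D$ there is an optimal strategy. If $b$ is constant, it is adapted to $B$ and is unique as a functional of $B$. If $\alpha>0$, then $V$ is bounded on $D$.
\end{proposition}

Fix $x\in D$, let $u^*$ be any optimal strategy, and let $X$ be its exchange rate. The set of \emph{contact times} is
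\[
Z=\Big\{t\ge0:\ \essinf_{r\ge0,\ |r-t|<\delta}\dist(X(r),\partial D)=0\text{ for all }\delta>0\Big\}.
\]
If $X$ is continuous, then $Z=\{t:X(t)\in\partial D\}$. A unit vector $n$ is an \emph{inward normal} at $y\in\oD$ if $n\cdot(y'-y)\ge0$ for all $y'\in\oD$. Such a vector exists exactly when $y\in\partial D$, and it can be chosen measurably in $y$. Our main result is the following.

\begin{theorem}\label{main}
We have $\P[Z\neq\emptyset]>0$ if and only if $\alpha>1/4$. More precisely:
\begin{enumerate}
\item If $\alpha\le1/4$, then almost surely $X(t)\in D$ for all $t\ge0$.
\item If $\alpha>1/4$, there is a continuous adapted $\R^d$-valued process $L$ with $L(0)=0$ and
\[
0<\E\int_0^\infty|dL|<\infty
\]
such that $|dL|$ is carried by $Z$. For almost every $t$,
\begin{equation}\label{strategy}
e^{-\lambda t}\big(c+2\eta u^*(t)\big)=\E\bigg[\int_t^\infty G(r-t)\Big(dL(r)+b'(X(r))^\top p(r)\,dr\Big)\,\bigg|\,\cF_t\bigg],
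\end{equation}
where $p$ is a c\`adl\`ag adapted process with $\E\int_0^\infty|p|\,dt<\infty$ and
\begin{equation}\label{adjoint}
p(t)=\E\bigg[\int_t^\infty\Big(dL(r)+b'(X(r))^\top p(r)\,dr\Big)\,\bigg|\,\cF_t\bigg].
\end{equation}
\item If $1/4<\alpha<3/4$, then $X$ has a continuous version, and $dL/|dL|$ is $|dL|$-almost everywhere an inward normal at $X$. Almost surely,
\[
\dim_H Z\le2\alpha-\tfrac12,\qquad\text{with equality on the event }\{L\not\equiv0\}.
\]
\item If $\alpha>3/4$, then $L$ is absolutely continuous, and again $dL/|dL|$ is $|dL|$-almost everywhere an inward normal at $X$. Almost surely on $\{L\not\equiv0\}$, the set $\{t:X(t)\in\partial D\}$ has positive Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha=3/4$, part (b) gives contact with positive probability. We do not determine the size of $Z$ for this one value. We also do not claim that $X$ is continuous when $\alpha\ge3/4$.
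\end{remark}

Parts (b)--(d) rest on the following regularity property.

\begin{proposition}\label{regularity}
Let $0<s<1/4$ and $s\le1-\alpha$. Then $t\mapsto e^{-\lambda t/2}u^*(t)1_{\{t\ge0\}}$ belongs to $L^2(\Omega;W^{s,2}(\R))$.
\end{proposition}

\section{Examples}

Permanent impact, exponential decay, and the shifted power laws $(1+t)^{-\beta}$ all have $\alpha=0$. Thus, with any of these kernels, the optimal rate stays strictly inside the zone, whatever the trend and however small the slippage.

Now take $G(t)=\gamma t^{-\alpha}$ with $\gamma>0$ and $1/4<\alpha<3/4$. Let $D=(\beta_-,\beta_+)$, $c=1$, and let the trend be constant. Theorem \ref{main} provides continuous nondecreasing processes $\ell_\pm$, which grow only when $X=\beta_\pm$, such that
\[
u^*(t)=-\frac1{2\eta}+\frac\gamma{2\eta}\,\E\bigg[\int_t^\infty\frac{e^{-\lambda(r-t)}}{(r-t)^\alpha}\big(d\ell_-(r)-d\ell_+(r)\big)\,\bigg|\,\cF_t\bigg].
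\]
In reflection models, the inventory of the central bank is a local time. Here the inventory is absolutely continuous, and the bank trades on its forecast of the future local times $\ell_\pm$. For square-root decay, the dimension in Theorem \ref{main} (c) is $1/2$, as for reflecting Brownian motion.

The thresholds have a heuristic explanation, which is not used in the proofs. After a contact, the bank must be ready to offset a move of size $\sqrt h$ within time $h$. This requires a trading rate of order $h^{\alpha-1/2}$. By the preceding formula, the next $h$ time units should then carry local time of order at least $h^{2\alpha-1/2}$. These amounts are summable over dyadic $h$ exactly when $\alpha>1/4$, and they are negligible compared with $h$ exactly when $\alpha>3/4$.

\section{Proofs}

We write $\lesssim$ for an inequality up to a deterministic constant, and $\asymp$ if it holds in both directions. Constants may depend on the model, on $u^*$, on fixed exponents, and on a fixed horizon $T$. The norm $\|\cdot\|_\infty$ is the essential supremum over time and $\Omega$. Processes given on $[0,\infty)$, including $b(X)$, are extended by zero to negative times. We fix a smooth probability density $\chi$ with compact support in $(0,1)$.

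Put $\kappa=\lambda/2$. For $s\in\R$, let $H^s$ consist of all $\varphi$ with $e^{-\kappa t}\varphi\in W^{s,2}(\R)$. With $\widehat\varphi$ denoting the two-sided Laplace transform, set
\[
\|\varphi\|_s^2=\frac1{2\pi}\int_\R|z|^{2s}|\widehat\varphi(z)|^2\,d\omega\quad(z=\kappa+i\omega),\qquad
\langle\varphi,\psi\rangle=\int_\R e^{-\lambda t}\varphi\cdot\psi\,dt .
\]
Then $|\langle\varphi,\psi\rangle|\le\|\varphi\|_s\|\psi\|_{-s}$. For $s>1/2$, elements of $H^s$ are continuous and $\sup_te^{-\kappa t}|\varphi(t)|\lesssim\|\varphi\|_s$. For $0<s<1$,
\begin{equation}\label{differences}
\|\varphi\|_s^2\asymp\|\varphi\|_0^2+\int_0^1\|\varphi-\varphi(\cdot-h)\|_0^2\,\frac{dh}{h^{1+2s}} .
\end{equation}
For $s\ge0$, let $\cH^s$ be the Hilbert space of progressively measurable processes that vanish at negative times and satisfy $\|\varphi\|_{\cH^s}^2:=\E\|\varphi\|_s^2<\infty$. By \eqref{differences}, $B$ and $1_{\{t\ge0\}}$ belong to $\cH^s$ for $s<1/2$. Let $\cG u=G*u$, and let $\cI$ be integration in time, which has symbol $1/z$.

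The first lemma is a variant of an estimate of Shea and Wainger \cite{SW}.

\begin{lemma}\label{symbol}
We have $|\widehat G(z)|\asymp|z|^{\alpha-1}$ for $\operatorname{Re}z\ge\kappa$. Hence $\cG$ is an isomorphism from $H^s$ onto $H^{s+1-\alpha}$ and, for $s\ge0$, from $\cH^s$ onto $\cH^{s+1-\alpha}$.
\end{lemma}

\begin{proof}
By convexity, $G(t)=G(\infty)+\int(r-t)^+\mu(dr)$ for a positive measure $\mu$ on $(0,\infty)$. Thus
\[
z\widehat G(z)=G(\infty)+\int rg(rz)\,\mu(dr),\qquad g(\zeta)=\int_0^1(1-e^{-y\zeta})\,dy .
\]
By symmetry we may assume $\operatorname{Im}z\ge0$. For $\zeta\ne0$ in the closed first quadrant, $\operatorname{Re}g(\zeta)>0$. Also $\operatorname{Im}g(\zeta)\ge0$, because it is the integral of a sine against a nonincreasing weight. Since $g(\zeta)\sim\zeta/2$ at zero and $g(\zeta)\to1$ at infinity, we get $\operatorname{Re}g+\operatorname{Im}g\asymp1\wedge|\zeta|$ in that quadrant. Therefore
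\[
|z\widehat G(z)|\asymp G(\infty)+\int r(1\wedge r|z|)\,\mu(dr)\asymp|z|\widehat G(|z|)\asymp|z|^\alpha,
\]
where the last step uses \eqref{kernel}. The function $1/\widehat G$ is holomorphic and polynomially bounded on the half-plane. By the Paley--Wiener theorem, $\cG^{-1}$ is causal, and so it preserves adaptedness.
\end{proof}

Let $\cR=\cG^{-1}\cI$. Both $\cR$ and its adjoint $\cR^*$ with respect to $\langle\cdot,\cdot\rangle$ map $H^s$ boundedly into $H^{s+\alpha}$. By Lemma \ref{symbol}, the exchange rates of admissible strategies on a given space form the convex set
\[
\mathcal X=\big\{Y:\ Y-x-\sigma B\in\cH^{1-\alpha},\ Y\in\oD\text{ a.e.}\big\},
\]
and the strategy that generates $Y\in\mathcal X$ is
\begin{equation}\label{inverse}
u=\cG^{-1}(Y-x-\sigma B)-\cR\, b(Y).
\end{equation}

The next lemma gives Brownian motion a deterministic modulus of continuity by subtracting a smooth adapted process.

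\begin{lemma}\label{reference}
For $q\in(0,1/2)$ and $\eps>0$ there is $S\in\cH^2$ such that $N=\sigma B-S$ satisfies, almost surely,
\[
|N(t)-N(r)|\le\eps\big(1\wedge|t-r|^q\big)\qquad\text{for all }r,t\in\R .
\]
\end{lemma}

\begin{proof}
Let $\delta_k=2^{-k}$ and $\theta_k=\delta_k^{(1/2-q)/2}$. Choose $k_0\ge0$ with $4\sum_{k\ge k_0}\theta_k\le\eps$. Starting from $R_{k_0}=\sigma B$, we define $M_k$ and $R_{k+1}=R_k-M_k$ recursively. On each interval $[j\delta_k,(j+1)\delta_k]$, the process $M_k$ copies the increments of $R_k$ up to the infimum of the times $t$ at which the $q$-H\"older seminorm of $R_k$ on $[j\delta_k,t]$ exceeds $\theta_k$. It is constant on the rest of the interval.

Each of these processes has the form $\int H\sigma\,dB$ with a predictable $\{0,1\}$-valued integrand $H$. By the Burkholder--Davis--Gundy inequality, Kolmogorov's criterion, and scaling, the seminorm of $R_k$ on an interval of length $\delta_k$ has $m$-th moment at most $C_m\theta_k^{2m}$. Taking $m$ large, we see that stopping occurs in a given interval with probability $\lesssim\delta_k^5$. Hence, at any given time, the integrand of $M_k$ is nonzero with probability $\lesssim\delta_k^5$. By the Borel--Cantelli lemma, $\sigma B=\sum_kM_k$, and almost surely the sum is finite on bounded intervals.

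Let $\chi_k=\delta_k^{-1}\chi(\cdot/\delta_k)$ and $S_k=\chi_k*M_k$. Then $S_k''(t)=\int\chi_k'(t-r)\,dM_k(r)$, and It\^o's isometry gives $\E|S_k''(t)|^2\lesssim\delta_k^{-3}\delta_k^5$. Since $\|S_k\|_2=\|S_k''\|_0$, the series $S=\sum_kS_k$ converges in $\cH^2$.

On every interval of length $\delta_k$, the seminorms of $M_k$ and $S_k$ are at most $2\theta_k$. Moreover, $|M_k-S_k|\le2\theta_k\delta_k^q$. So the increment of $M_k-S_k$ between $r$ and $t$ is at most $4\theta_k(\delta_k\wedge|t-r|)^q$ in norm. Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{existence}]
For small $\eps$ we have $x+N\in\mathcal X$, so $V(x)<\infty$. The pathwise cost $j(u)$ inside the expectation in \eqref{cost} is bounded below, coercive, and weakly lower semicontinuous in $H^0$. Let $(B_k,u_k)$ be a minimizing sequence. Then $\E\|u_k\|_0^2$ is bounded, so the laws of $(B_k,\cI u_k)$ are tight for locally uniform convergence. By Skorokhod's representation theorem, we may assume almost sure convergence to a pair $(B,Q)$. Independence of the future Brownian increments from the past is preserved in the limit. Hence $B$ is a Brownian motion in the usual augmentation of the filtration of $(B,Q)$.

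Fatou's lemma gives $\E[\liminf_kj(u_k)]\le V(x)$. For almost every outcome, take a subsequence that realizes the lower limit. Along it, $u_k$ converges weakly to $u=Q'$, and $j(u)\le\liminf_kj(u_k)$. Since $\cG$ is compact on each $L^2(0,T)$, Gronwall's lemma shows that the corresponding exchange rates converge in $L^2(0,T)$. Thus $u$ is admissible and optimal.

If $b$ is constant, conditioning on the path of $B$ preserves \eqref{state}, adaptedness, and admissibility. It strictly lowers the cost unless $u$ is adapted to $B$. Uniqueness then follows from strict convexity.

Finally, let $\alpha>0$. Take $q\in(0,1/2)$ with $q>1/2-\alpha$, so that $\vartheta(t)=1\wedge(t^+)^q$ lies in $H^{1-\alpha}$. Choose a closed ball in $D$ with center $x_0$ and radius $\eps$. Since $|N|\le\eps\vartheta$, the process $(1-\vartheta)x+\vartheta x_0+N$ belongs to $\mathcal X$. By \eqref{inverse}, its cost is bounded uniformly in $x\in D$.
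\end{proof}

From now on, we translate $D$ so that $x=0$. We fix $\eps>0$ such that $D$ contains the closed ball of radius $2\eps$ around $0$, and we use Lemma \ref{reference} with this $\eps$. Put $w=(c+2\eta u^*)1_{\{t\ge0\}}$ and
\begin{equation}\label{Lambda}
\Lambda(\varphi)=\E\langle w,\cG^{-1}\varphi\rangle-\E\big\langle w,\cR\big(b'(X)\varphi\big)\big\rangle,\qquad\varphi\in\cH^{1-\alpha}.
\end{equation}
The second term is $\lesssim\|\varphi\|_{\cH^0}$ in absolute value.

\begin{lemma}\label{variational}
There is $K<\infty$ such that $\Lambda(\varphi)\ge-K\delta$ whenever $\delta>0$, $\varphi\in\cH^{1-\alpha}$, and $\dist(X+\varphi,\oD)\le\delta$ a.e. In particular, $|\Lambda(\varphi)|\le K\|\varphi\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{inverse} and dominated convergence, $\Lambda$ is the G\^ateaux derivative at $X$ of the cost, viewed as a function of the exchange rate. Since $\mathcal X$ is convex, optimality gives $\Lambda(Y-X)\ge0$ for all $Y\in\mathcal X$. Write $X+\varphi=y+e$ with $y\in\oD$ and $|e|\le\delta$. Then
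\[
Y=\frac{\eps(X+\varphi)+\delta N}{\eps+\delta}=\frac{\eps y+\delta(N+\eps e/\delta)}{\eps+\delta}
\]
belongs to $\mathcal X$, because $|N+\eps e/\delta|\le2\eps$. Hence $\eps\Lambda(\varphi)+\delta\Lambda(N-X)\ge0$, and we can take $K=\Lambda(N-X)/\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{regularity}]
Choose $N$ with exponent $q\in(2s,1/2)$. Let $U=X-N\in\cH^{1-\alpha}$ and $v=\cG^{-1}U\in\cH^0$. Since $X\in\cH^s$, \eqref{differences} gives $b(X)\in\cH^s$. By \eqref{inverse},
\[
w=2\eta v+f,\qquad f=c1_{\{t\ge0\}}-2\eta\big(\cG^{-1}S+\cR\,b(X)\big)\in\cH^s .
\]
It therefore suffices to prove that $v\in\cH^s$.

For $h>0$, the process $\varphi=U(\cdot-h)-U$ is adapted, and
\[
X(t)+\varphi(t)=X(t-h)+N(t)-N(t-h)
\]
is within distance $\eps h^q$ of $\oD$. Lemma \ref{variational} yields $\Lambda(U-U(\cdot-h))\le K\eps h^q$. For $\delta\in(0,1/2)$, define
\[
\Psi\varphi=\int_\delta^1\big(\varphi-\varphi(\cdot-h)\big)\frac{dh}{h^{1+2s}} .
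\]
Since $q>2s$, we obtain, uniformly in $\delta$,
\begin{equation}\label{three}
\Lambda(\Psi U)=2\E\langle\eta v,\Psi v\rangle+\E\langle f,\Psi v\rangle-\E\big\langle w,\cR\big(b'(X)\Psi U\big)\big\rangle\lesssim1 .
\end{equation}

The symbol of $\Psi$ is $\psi(z)=\int_\delta^1(1-e^{-hz})h^{-1-2s}dh$. With $m(z)=(|z|\wedge\delta^{-1})^{2s}$, we have
\[
|\psi(z)|\lesssim m(z)\lesssim\operatorname{Re}\psi(z),\qquad z=\kappa+i\omega .
\]
The first bound follows from $|1-e^{-hz}|\le2\wedge h|z|$. For the second, use
\[
\operatorname{Re}(1-e^{-hz})\ge(1-e^{-h\kappa})+e^{-\kappa}(1-\cos h\omega).
\]
If $|\omega|\le2$, integrate the first summand over $[1/2,1]$. Otherwise, integrate the second over $[r,2r]$ with $r=\delta\vee|\omega|^{-1}$.

Let $I=\E\int m|\widehat v|^2d\omega$, which is finite because $m$ is bounded. The first of the three terms in \eqref{three} is $\gtrsim I$. The second is $\lesssim\|f\|_{\cH^s}\sqrt I$ in absolute value. The third is $\lesssim\|\Psi\cG v\|_{\cH^0}\lesssim\sqrt I$ in absolute value, since $s\le1-\alpha$ implies
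\[
|\psi\widehat G|^2\lesssim m|z|^{2s+2\alpha-2}\lesssim m .
\]
Hence $I\lesssim1+\sqrt I$, and $I$ is bounded uniformly in $\delta$. Monotone convergence as $\delta\downarrow0$ gives $v\in\cH^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (a)]
Let $\tau$ be the first time at which the continuous process $X$ hits $\partial D$. Suppose that $\Gamma=\{\tau\le T\}$ has positive probability for some $T$. We have $G(t)\lesssim t^{-1/4}$ on $(0,T+2]$.

For every progressively measurable scalar process $v\ge0$ supported in $[0,T+1]$,
\begin{equation}\label{L1}
\E\int|w|\,v\,dt\lesssim\|\cG v\|_\infty .
\end{equation}
For bounded $v$, this follows by applying Lemma \ref{variational} to $\varphi=\cG(vw/|w|)$, where $0/0=0$. The general case follows by monotone convergence.

On $\Gamma$, let $n$ be an $\cF_\tau$-measurable inward normal at $X(\tau)$. Then $n\cdot(X(\tau+h)-X(\tau))\ge0$. By \eqref{state}, there is a constant $C$ such that, for $0<h\le1$,
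\begin{equation}\label{pastfuture}
-n\cdot\sigma\big(B(\tau+h)-B(\tau)\big)\le C\big(h^{3/4}+P_h+F_h\big).
\end{equation}
Here, with $k_h(r)=G(r)-G(r+h)$,
\[
P_h=\int_0^\tau k_h(r)|w(\tau-r)|\,dr,\qquad F_h=\int_0^hG(h-r)|w(\tau+r)|\,dr
\]
bound the contributions of past and future trades. We set both to zero outside $\Gamma$.

\emph{Future trades.} For $v(t)=1_\Gamma(t-\tau)^{-3/4}1_{\{\tau<t\le\tau+1\}}$, the beta integral shows that $\cG v$ is bounded. By Fubini's theorem and \eqref{L1},
\[
\int_0^1\frac{\E F_h}{h^{3/2}}\,dh\lesssim\E\bigg[1_\Gamma\int_0^1|w(\tau+r)|\int_r^\infty\frac{dh}{(h-r)^{1/4}h^{3/2}}\,dr\bigg]\lesssim\E\int|w|\,v\,dt<\infty .
\]
Therefore
\begin{equation}\label{future}
\liminf_{h\downarrow0}h^{-1/2}\,\E F_h=0 .
\end{equation}

\emph{Past trades.} Let $w^\sharp$ be the pathwise nonincreasing rearrangement of $|w|$ on $[0,T]$. Given $m\in(0,T)$ and $y>0$, let $v$ be the indicator of $\{t\le T:|w(t)|>y\}$, switched off once its time integral reaches $m$. Then $\cG v\le\int_0^mG\lesssim m^{3/4}$. On $\{w^\sharp(m)>y\}$ we have $\int|w|v\,dt\ge ym$. So \eqref{L1} gives
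\[
\P\big[w^\sharp(m)>y\big]\lesssim m^{-1/4}y^{-1},\qquad\text{and hence}\qquad\E\big[w^\sharp(m)^{1/2}\big]\lesssim m^{-1/8}.
\]
By convexity, $k_h$ is nonincreasing and $k_h(r)\le2hG(r/2)/r$. Thus $k_h(r)\lesssim r^{-1/4}(1\wedge\frac hr)$ on $(0,T]$. The Hardy--Littlewood rearrangement inequality gives $P_h\le\int_0^Tk_hw^\sharp\,dr$. Splitting this integral at the points $m_j=2^{-j}T$, we obtain
\[
\E\big[P_h^{1/2}\big]\lesssim\sum_{j\ge1}m_j^{3/8}\Big(1\wedge\frac h{m_j}\Big)^{1/2}m_j^{-1/8}\lesssim h^{1/4}.
\]

Consequently, there is $R$ such that the event $\Gamma_h=\Gamma\cap\{P_h\le R\sqrt h\}\in\cF_\tau$ has probability at least $\P[\Gamma]/2$ for all $h\le1$. Given $\cF_\tau$, the left-hand side of \eqref{pastfuture} is a centered Gaussian variable with variance $\gtrsim h$. It exceeds $C(R+2)\sqrt h$ with a conditional probability that is bounded below independently of $h$. When this happens on $\Gamma_h$, we must have $F_h\ge\sqrt h$. Hence $\E F_h\gtrsim\sqrt h$, which contradicts \eqref{future}.
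\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (b)]
Since $\alpha>1/4$, we can choose $s$ in Proposition \ref{regularity} with $s+\alpha>1/2$. Let
\[
a=1-\alpha-s\in[0,1/2).
\]
As $w\in\cH^s$ and $\|\cG^{-1}\varphi\|_{-s}\lesssim\|\varphi\|_a$, we have
\begin{equation}\label{dual}
|\Lambda(\varphi)|\lesssim\|\varphi\|_{\cH^a}.
\end{equation}
Let $A_h\varphi(t)=h^{-1}\int_{t-h}^t\varphi(r)\,dr$. The symbol of $A_h$ is bounded by $1$ and converges to $1$ as $h\downarrow0$. So for $\varphi\in\cH^a$ we have $A_h\varphi\in\cH^1$ and $A_h\varphi\to\varphi$ in $\cH^a$. Hence $\Lambda$ extends to $\cH^a$, where it still satisfies \eqref{dual} and $|\Lambda(\varphi)|\le K\|\varphi\|_\infty$. The space $\cH^a$ contains $X$ and $N$. Because $a<1/2$, it also contains the \emph{elementary} processes, that is, the finite sums $\sum_iH_i1_{(t_i,t_{i+1}]}$ with bounded $\cF_{t_i}$-measurable $H_i$.

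\emph{Step 1: construction of $L$.} Define the processes
\[
\xi(t)=e^{-\lambda t}\cR^*w(t),\qquad\zeta(t)=\xi(t)-\int_t^\infty b'(X(r))^\top\xi(r)\,dr,\qquad t\ge0,
\]
which need not be adapted. Since $\E\|\cR^*w\|_{s+\alpha}^2<\infty$ and $s+\alpha>1/2$, both are continuous, and $\sup_te^{\kappa t}(|\xi(t)|+|\zeta(t)|)\in L^2$. For $\varphi\in\cH^1$ we have $\cG^{-1}\varphi=\cR\varphi'$, and so
\begin{equation}\label{zeta}
\Lambda(\varphi)=\E\int_0^\infty\xi\cdot\big(\varphi'-b'(X)\varphi\big)\,dt=\E\int_0^\infty\zeta\cdot\varphi'\,dt .
\end{equation}
Let $p$ and $\pi$ be the optional projections of $\xi$ and $\zeta$. They are c\`adl\`ag, have square-integrable suprema, and decay exponentially in $L^2$. For an elementary $\varphi$, apply \eqref{zeta} to $A_h\varphi$ and let $h\downarrow0$. This gives
\[
\E\sum_iH_i\cdot\big(\pi(t_i)-\pi(t_{i+1})\big)=\Lambda(\varphi)\le K\|\varphi\|_\infty .
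\]
Thus each component of $\pi$, with $\pi(\infty)=0$, is a quasimartingale on $[0,\infty]$. By Rao's theorem, it is a difference of two nonnegative supermartingales. By the Doob--Meyer theorem, each of these is a local martingale minus a predictable integrable increasing process; see \cite[Chapter III]{Protter} for both results. So $\pi=M-L$, where $M$ is a local martingale and $L$ is predictable, starts at zero, and has integrable variation. Since $\sup_t|M(t)|$ is integrable, $M$ is a uniformly integrable martingale, and
\begin{equation}\label{potential}
\pi(t)=\E[L(\infty)-L(t)\,|\,\cF_t].
\end{equation}
At a bounded predictable time $\rho>0$, continuity of $\zeta$ gives $\pi(\rho-)=\E[\zeta(\rho)|\cF_{\rho-}]=\E[\pi(\rho)|\cF_{\rho-}]$. Hence $\Delta L(\rho)=\E[\Delta M(\rho)-\Delta\pi(\rho)|\cF_{\rho-}]=0$, and $L$ is continuous.

\emph{Step 2: the representation.} If $\varphi\in\cH^1$ and both $\varphi$ and $\varphi'$ are bounded, then \eqref{potential} gives
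\[
\E\int_0^T\zeta\cdot\varphi'\,dt=\E\int_0^\infty\varphi(t\wedge T)\cdot dL(t).
\]
Letting $T\to\infty$, and then approximating by $A_h\varphi$, we find that
\begin{equation}\label{measure}
\Lambda(\varphi)=\E\int_0^\infty\varphi\cdot dL\qquad\text{for all bounded left-continuous }\varphi\in\cH^a .
\end{equation}
Equation \eqref{adjoint} follows from \eqref{potential} and the definition of $\zeta$. Next, let $v\in\cH^0$ be bounded and supported in a bounded time interval. Then $\cG v$ is bounded and continuous. By \eqref{Lambda} and \eqref{measure},
\[
\E\langle w,v\rangle=\E\int_0^\infty\cG v\cdot\big(dL+b'(X)^\top p\,dt\big).
\]
Fubini's theorem now yields \eqref{strategy}.

\emph{Step 3: the support of $L$.} Let $Y\in\cH^a$ take values in $\oD$, and put $\varphi_h=A_h(Y-N)-(X-N)\in\cH^{1-\alpha}$. Then $X+\varphi_h=A_hY+N-A_hN$ is within distance $\eps h^q$ of $\oD$, and $\varphi_h\to Y-X$ in $\cH^a$. Lemma \ref{variational} gives $\Lambda(Y)\ge\Lambda(X)$. In particular,
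\begin{equation}\label{complement}
\E\int_0^\infty Y\cdot dL\ge\Lambda(X)
\end{equation}
for every elementary $\oD$-valued $Y$. Elementary processes are dense among the predictable processes in $L^1(|dL|\,d\P)$, and the projection onto $\oD$ is Lipschitz. So \eqref{complement} holds for every predictable $\oD$-valued $Y$.

Let $n=dL/|dL|$, and choose a predictable $Y$ such that $Y(t)$ minimizes $y\cdot n(t)$ over $y\in\oD$. Set
\[
f_h(t)=\big(A_hX(t)-Y(t)\big)\cdot n(t)=\max_{y\in\oD}\big(A_hX(t)-y\big)\cdot n(t).
\]
Every $y'\in\oD$ satisfies $(y'-Y(t))\cdot n(t)\ge\dist(y',\partial D)$. Hence
\[
f_h(t)\ge\frac1h\int_{t-h}^t\dist(X(r),\partial D)\,dr\ge0 .
\]
By \eqref{measure} and \eqref{complement}, $\E\int f_h|dL|\le\Lambda(A_hX)-\Lambda(X)\to0$. Along a subsequence, $f_h\to0$ almost everywhere for $|dL|\,d\P$. It follows that $|dL|$ is carried by $Z$. It also follows that, for $|dL|$-almost every $t$,
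\begin{equation}\label{normal}
n(t)\text{ is an inward normal at }X(t),\quad\text{provided that }A_hX(t)\to X(t).
\end{equation}

\emph{Step 4: $L$ is nontrivial.} Suppose that $L\equiv0$ almost surely. By \eqref{adjoint}, $p+\int_0^\cdot b'(X)^\top p\,dr$ is a square-integrable martingale. Fix $t$, and let the matrix function $\Phi$ solve $\Phi'=b'(X)\Phi$ on $[t,t+1]$ with $\Phi(t)$ equal to the identity. Then $\Phi$ and $\Phi'$ are bounded uniformly in $t$, and $\Phi^\top p$ is a martingale on $[t,t+1]$. For every unit vector $e$,
\[
e\cdot p(t)=\E\bigg[\int\chi(r-t)\,\Phi(r)e\cdot p(r)\,dr\,\bigg|\,\cF_t\bigg]=\E\big[\langle\cR^*w,\chi(\cdot-t)\Phi e\rangle\,\big|\,\cF_t\big].
\]
We have $\|\chi(\cdot-t)\Phi e\|_1\lesssim e^{-\kappa t}$. Moreover, $\cG u^*=X-\sigma B-\cI b(X)$ with $X$ and $b$ bounded, so that
\[
\|\cR^*w\|_{-1}\lesssim\|\cG w\|_0\lesssim1+\|B\|_0 .
\]
Thus $|p(t)|\lesssim e^{-\kappa t}\,\E[1+\|B\|_0\,|\,\cF_t]$ for all $t$. Write $B^*(t)=\sup_{r\le t}|B(r)|$. Inserting the bound on $p$ into \eqref{strategy}, we get, for almost every $t\le1$,
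\[
|u^*(t)|\lesssim\E\big[1+\|B\|_0\,\big|\,\cF_t\big]\lesssim1+B^*(t).
\]
Now \eqref{state} implies $B^*(h)\lesssim1+h^{1-\alpha}(1+B^*(h))$ for $h\le1$. For small $h$, this makes $B^*(h)$ a bounded random variable, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (c)]
Take $s<1/4$ so close to $1/4$ that
\[
\beta=1-\alpha+s\in(1/2,1)\qquad\text{and}\qquad a=1-\alpha-s\in(0,1/2).
\]
The construction of $L$ does not depend on $s$, so \eqref{dual} and \eqref{measure} hold for this $a$. By Proposition \ref{regularity}, $Y=X-\sigma B=\cG u^*+\cI b(X)$ belongs to $\cH^\beta$. So $X$ has a continuous version, and the assertion about normals follows from \eqref{normal}.

\emph{Upper bound.} Fix $T$, let $h\le1$, and put $I_j=[jh,(j+2)h]$ for $0\le jh\le T$. The Sobolev embedding and scaling give
\[
(\osc_{I_j}Y)^2\lesssim h^{2\beta-1}\int_{I_j}\int_{I_j}\frac{|Y(t)-Y(r)|^2}{|t-r|^{1+2\beta}}\,dr\,dt,
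\]
and hence $\E\sum_j(\osc_{I_j}Y)^2\lesssim h^{2\beta-1}$. Let $\tau_j$ be the first point of $Z\cap[jh,(j+1)h]$, with $\tau_j=\infty$ if there is none. On $\{\tau_j<\infty\}$, let $n_j$ be an $\cF_{\tau_j}$-measurable inward normal at $X(\tau_j)$. On that event,
\[
\osc_{I_j}Y\ge n_j\cdot\big(Y(\tau_j+h)-Y(\tau_j)\big)\ge-n_j\cdot\sigma\big(B(\tau_j+h)-B(\tau_j)\big).
\]
The strong Markov property of $B$ yields $\E(\osc_{I_j}Y)^2\gtrsim h\,\P[\tau_j<\infty]$. So $Z\cap[0,T]$ is covered by intervals of length $h$ whose expected number is $\lesssim h^{2\beta-2}$. By Fatou's lemma, its $(2-2\beta)$-dimensional Hausdorff measure is almost surely finite. As $s\uparrow1/4$, we have $2-2\beta\downarrow2\alpha-1/2$.

\emph{Lower bound.} Let $n=dL/|dL|$. Since $-2\eps n\in D$, we have $-X\cdot n\ge2\eps$ almost everywhere for $|dL|$. Fix a rational $t_0\ge0$, and define
\[
\rho=(t_0+1)\wedge\inf\Big\{t\ge t_0:\ |X(t)-X(t_0)|\ge\eps\ \text{ or }\int_{t_0}^t|dL|\ge1\Big\}.
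\]
With $e=-X(t_0)$, the random measure $\nu=1_{(t_0,\rho]}\,e\cdot dL$ satisfies $\nu\ge\eps1_{(t_0,\rho]}|dL|$. It has no atoms, is carried by $Z$, and has bounded total mass.

Divide $(t_0,t_0+1]$ into intervals $J_j=(t_j,t_{j+1}]$ of length $h=2^{-k}$. Set $Q_h=\sum_j\nu(J_j)^2$ and
\[
\varphi(t)=e\,1_{\{t\le\rho\}}\sum_j\nu\big((t_j,t]\big)1_{J_j}(t).
\]
This process is bounded, adapted, and left-continuous, and $\int\varphi\cdot dL=Q_h/2$. The supremum and the total variation of $\varphi1_{J_j}$ are both $\lesssim\nu(J_j)$. Therefore
\[
\|\varphi\|_0^2\lesssim hQ_h\qquad\text{and}\qquad\|\varphi-\varphi(\cdot-y)\|_0^2\lesssim(y\wedge h)Q_h\quad\text{for }0<y\le1 .
\]
By \eqref{differences}, $\|\varphi\|_a^2\lesssim h^{1-2a}Q_h$. Now \eqref{measure} and \eqref{dual} give
\[
\E Q_h=2\Lambda(\varphi)\lesssim\big(h^{1-2a}\,\E Q_h\big)^{1/2},\qquad\text{so that}\qquad\E Q_h\lesssim h^{1-2a}.
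\]
Since $(\nu\otimes\nu)\{|t-r|\le h\}\le3Q_h$, summing over $k$ shows that
\[
\E\iint|t-r|^{-\theta}\,\nu(dt)\,\nu(dr)<\infty\qquad\text{for }0<\theta<1-2a .
\]
A set that carries a nonzero measure of finite $\theta$-energy has Hausdorff dimension at least $\theta$ \cite[Theorem 4.27]{MP}. Hence $\dim_HZ\ge1-2a$ almost surely on $\{\nu\ne0\}$. As $s\uparrow1/4$, we have $1-2a\uparrow2\alpha-1/2$.

Finally, if $L\not\equiv0$, the support of $|dL|$ contains some $t>0$. By continuity, $\rho>t$ for all rational $t_0<t$ that are close enough to $t$, and then $\nu\ne0$. This proves the lower bound on $\{L\not\equiv0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (d)]
For $\alpha>3/4$ we may take $s=1-\alpha$, so that \eqref{dual} holds with $a=0$. By the Riesz representation theorem, there is $\ell\in\cH^0$ with $\Lambda(\varphi)=\E\langle\ell,\varphi\rangle$. Comparing this with \eqref{measure} for elementary $\varphi$, we see that $L-\int_0^\cdot e^{-\lambda t}\ell(t)\,dt$ is a martingale. It is continuous and of finite variation, so it vanishes. Thus $L$ is absolutely continuous.

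By Lebesgue's differentiation theorem, $A_hX(t)\to X(t)$ for almost every $t$. So \eqref{normal} shows that, for almost every $t$ with $\ell(t)\ne0$, the vector $\ell(t)/|\ell(t)|$ is an inward normal at $X(t)$. In particular, $X(t)\in\partial D$ at these times. On $\{L\not\equiv0\}$, they form a set of positive Lebesgue measure.
\end{proof}

\end{document}
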